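\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\med}{med}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}[1]{\langle #1\rangle}

\title{Deconvolution with a boxcar of random width\\ and the arithmetic Kakeya conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

A periodic function is averaged over a window of random, observed width and corrupted by white noise. We ask when the Fourier zeros of this filter change the minimax rate. For the uniform loss over the intersection of a H\"older ball and a Besov ball, we prove that the usual deconvolution rate holds throughout an explicit range of parameters if and only if the arithmetic Kakeya conjecture of Katz and Tao is true. For the estimation of one resolution level, the critical smoothness is given exactly by the arithmetic Kakeya exponent. We also determine, unconditionally and up to logarithms, the minimax $L^\rho$ rates over Besov balls $B^s_{p,q}$ whenever $p\le2$, $\rho\le4$ or $s\ge7/2$. They have three zones instead of two. The estimators are running medians and robust means along the orbits of a rotation.

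\bigskip
\textit{Keywords:} Arithmetic Kakeya conjecture; Boxcar; Deconvolution; Inverse problem; Minimax risk; Random operator.

\section{Motivations and preliminaries}

\subsection{Boxcar blur of random width}

A detector that averages its input over a window of length $a$ convolves it with a boxcar. On the circle, the Fourier coefficients of this filter have modulus $|\sin\pi la|/(\pi|l|a)$. Most are of order $1/|l|$, but some are far smaller, and their positions depend on the arithmetic of $a$.

Willer \cite{W} studied deconvolution with a random filter, drawn independently of the target and revealed to the statistician. His lower bounds assume that the arithmetic means of the squared Fourier coefficients over dyadic blocks are at most of order $2^{-2\nu j}$ (condition $C_{low}$). His upper bounds assume that the harmonic means are at least of this order with high probability (condition $C_{up}$). He singles out the boxcar of random width as a natural example and then sets it aside. It satisfies $C_{low}$ with $\nu=1$, but not $C_{up}$ with that exponent. We ask whether the rates with $\nu=1$ hold nevertheless.

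The order of the quantifiers matters here. If $a$ is fixed, the worst target is placed on the frequencies that the filter destroys. If $a$ is random, one family of targets has to be difficult for most widths at once. Now the derivative of the blurred signal is $a^{-1}(f(x)-f(x-a))$. A value of $f$ is thus easy to recover when a few steps of length $a$ lead to points where $f$ is small. A sparse target is difficult only if its support contains long arithmetic progressions of most differences, that is, if it is an arithmetic Kakeya set. We turn this observation into an equivalence.

\subsection{Boxcar estimation and Kakeya sets}

For a fixed badly approximable width, Johnstone and Raimondo \cite{JR} found the $L^2$ rate $n^{-s/(2s+4)}$ over Sobolev ellipsoids, which corresponds to $\nu=3/2$. They found faster rates, with an elbow at $s=3/2$, over Fourier hyperrectangles. Wavelet estimators attain the rates with $\nu=3/2$ over Besov balls up to logarithms, for badly approximable widths \cite{JKPR} and for almost all widths \cite{KPR}. The benefit of sparsity in discrete boxcar deconvolution is studied in \cite{F}. General random operators are treated in \cite{PWX} for ellipsoids and quadratic losses.

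Let $F_k(N)$ be the least cardinality of a set of integers containing, for each $d\in\{1,\dots,N\}$, a $k$-term progression of difference $d$. Put
\begin{equation}\label{kappa}
\kappa=1-\lim_{k\to\infty}\ \lim_{N\to\infty}\frac{\log F_k(N)}{\log N}\ \ge0 .
\end{equation}
The inner limit exists because $N\mapsto F_k(N-1)$ is nondecreasing and submultiplicative, and it is nondecreasing in $k$. The \emph{arithmetic Kakeya conjecture} states that $\kappa=0$. Green and Ruzsa \cite{GR} proved that this is equivalent to the sum-difference conjecture of Katz and Tao. By an argument of Bourgain \cite{B}, it implies that Besicovitch sets in $\mathbb R^d$ have upper Minkowski dimension $d$ for every $d$. The conjecture is open. The exponent $1.67513\ldots$ of \cite{KT} gives $\kappa<0.404$ (see \cite[Sections 1 and 2]{GR}). A link between the conjecture and linear hashing, where a random multiplier also acts on a fixed set, appears in \cite{BCKKW}.

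\medskip
Sections 2 and 3 describe the model and the estimators. The results are stated in Section 4 and proved in Section 5.

\section{The model}

We observe the filter $Y$ and the process
\begin{equation}\label{model}
dX_n(x)=f\star Y(x)\,dx+\eps\,dW(x),\qquad x\in[0,1],\qquad \eps=\sigma n^{-1/2}.
\end{equation}
Here $f$ is real and $1$-periodic, $\star$ is periodic convolution, $\sigma>0$ is known, and $W$ is a Wiener process independent of $Y$.

We write $e_l(x)=\exp(2\pi\mathrm i lx)$, $g_l=\int_0^1g\bar e_l$, and $\dist u$ for the distance from $u$ to $\mathbb Z$. The symbols $\lesssim,\gtrsim,\asymp$ denote inequalities up to constants, for large $n$. The constants depend only on the fixed parameters of the problem.

\subsection{The target function}

Fix an even smooth function $\chi$ with values in $[0,1]$, supported in $\{1/2\le|u|\le2\}$, such that $\sum_{j\ge0}\chi(2^{-j}u)=1$ for $|u|\ge1$. Set $K_j=\sum_l\chi(2^{-j}l)e_l$ and $\Delta_jf=K_j\star f$. The norms $\|K_j\|_1$ are bounded. For $s>0$ and $1\le p,q\le\infty$, the Besov norm and ball are
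$$\|f\|_{s,p,q}=|f_0|+\big\|(2^{js}\|\Delta_jf\|_p)_{j\ge0}\big\|_{\ell_q},\qquad M(s,p,q,R)=\{f:\|f\|_{s,p,q}\le R\}.$$
We consider three minimax risks. In each, the expectation is over both $Y$ and $W$, and the infimum is over measurable functions of $(X_n,Y)$. The first is the risk of \cite{W}:
$$R_n=\inf_{\hat f}\sup_{f\in M(s,p,q,R)}E_f\|\hat f-f\|_\rho,\qquad s>1/p,\quad 1\le\rho\le\infty .$$
The second concerns H\"older functions with a further regularity $t>0$ in the mean:
$$R_n^\infty(s,t)=\inf_{\hat f}\ \sup_{f\in M(s,\infty,\infty,R)\cap M(t,1,\infty,R)}E_f\|\hat f-f\|_\infty .$$
For such a function, $|\Delta_jf|$ can be of order $2^{-js}$ only on a set of measure $\lesssim2^{-j(t-s)}$. The case $t=1$ covers H\"older functions of bounded variation.

The usual rate for this problem with $\nu=1$, and the corresponding resolution level, are
$$v_n=\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+3}},\qquad j_n=\Big\lfloor\frac{\log_2(n/\log n)}{2s+3}\Big\rfloor .$$
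Thus $v_n\asymp 2^{-j_ns}\asymp\eps2^{3j_n/2}\sqrt{\log n}$. The third risk isolates this level, over a single ball:
$$R_n^\Delta(s,t)=\inf_{T}\sup_{f\in M(t,1,\infty,R)}E_f\|T-\Delta_{j_n}f\|_\infty .$$

\subsection{The filter}

We take $Y=a^{-1}\mathbf 1_{[0,a]}$, where the random width $a$ has a bounded density supported in $[a_0,1]$ for some $a_0>0$. For $l\ne0$,
\begin{equation}\label{Yl}
|Y_l|\asymp\dist{la}/|l|.
\end{equation}
We will often use that $E\,g(a)\lesssim\int_0^1g$ for nonnegative $g$, and that $a\mapsto la$ modulo $1$ preserves Lebesgue measure.

\section{Estimators}

The mean $f_0$ is estimated by $\int dX_n$, with an error of order $\eps$. We give three estimators of $\Delta_jf$. Throughout, $N=2^j$.

At low levels we divide in the Fourier domain:
$$\hat f_j^{F}=\sum_{l:\ \dist{la}\ge1/n}\chi(l/N)\,Y_l^{-1}\Big(\int_0^1\bar e_l\,dX_n\Big)e_l .$$

The other two estimators work along the orbits $x+a\mathbb Z$. Let $Z(x)=a\int_0^1K_j'(x-u)\,dX_n(u)$. Put $S_i(x)=\sum_{h=1}^iZ(x+ha)$ for $i\ge0$ and $S_i(x)=-S_{-i}(x+ia)$ for $i<0$. Since $a(g\star Y)'(x)=g(x)-g(x-a)$,
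\begin{equation}\label{orbit}
S_i(x)=\Delta_jf(x+ia)-\Delta_jf(x)+\zeta_i(x),
\end{equation}
where $\zeta_0=0$ and, given $a$, each $\zeta_i$ is a centered Gaussian trigonometric polynomial of degree at most $2N$. Such telescoping is classical in uniform deconvolution on the line \cite{GJ}. On the circle no boundary value is available, and we replace it by a robust location estimate. For an odd integer $m$, not depending on $n$, the \emph{orbit median} is
$$\hat f_j^{M}(x)=-\med_{0\le i<m}S_i(x).$$

For general Besov balls longer windows are needed. For $L=1,2,4,\dots,N$ let $\omega_i=L^{-1}(1-|i|/L)$, $|i|<L$. With $b=RN^{-s}$, define the smooth Huber-type mean $T_L(x)$ (compare \cite{H}) as the unique solution of
$$\sum_{|i|<L}\omega_i\tanh\Big(\frac{S_i(x)+T_L(x)}{b}\Big)=0 .$$
In particular $T_1=0$. We combine the windows pointwise, in the spirit of Lepski's method \cite{LMS}. Let $w_1=0$ and, for $L\ge2$ and a large constant $C_*$,
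$$V_L^2=\eps^2N^2\sum_{l=1}^{2N}\min(L,\dist{la}^{-1})^2,\qquad w_L=C_*V_L\sqrt{\log n}.$$
Set $U_N=T_N$. For $L=N/2,\dots,1$, let $U_L(x)$ be the point of $[U_{2L}(x)-w_{2L},\,U_{2L}(x)+w_{2L}]$ nearest to $T_L(x)$. Finally,
$$\hat f^{H}_j=U_1-\int_0^1U_1 .$$

\section{Main results}

We begin with a single Besov ball. Put
$$\alpha_1=\frac{s}{2s+3},\quad \alpha_2=\frac{s-1/p+1/\rho}{2s+3-2/p},\quad \alpha_3=\frac{s+1/2}{2s+5},\quad \alpha_4=\frac{s+1/(2\rho)}{2s+7/2}.$$

\begin{theorem}\label{th1}
Let $1\le p,q,\rho\le\infty$ and $s>1/p$. Then
$$R_n\gtrsim n^{-\alpha_1}+(\log n/n)^{\alpha_2}+n^{-\alpha_3}(\log n)^{-1/2}.$$
\end{theorem}

\begin{theorem}\label{th2}
Under the same assumptions, $R_n\lesssim(\log n)^4\,n^{-\min(\alpha_1,\alpha_2,\alpha_3,\alpha_4)}$. If $p\le2$, or $\rho\le4$, or $s\ge7/2$, the exponent $\alpha_4$ can be omitted, so that the minimax rate is $n^{-\min(\alpha_1,\alpha_2,\alpha_3)}$ up to logarithmic factors.
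\end{theorem}

The next two theorems involve the constant $\kappa$ of \eqref{kappa}. They assume nothing about its value.

\begin{theorem}\label{th3}
Let $s>0$ and $0<t\le s+1$.
\begin{enumerate}
\item[(i)] If $t>s+\kappa$, then $R^\Delta_n(s,t)\asymp v_n$, and an orbit median attains this rate.
\item[(ii)] If $t<s+\kappa$, then $R^\Delta_n(s,t)/v_n\to\infty$.
\end{enumerate}
Moreover, suppose only that $R_n^\Delta(s,t)\lesssim n^\delta v_n$ for one $s>0$, all $t>s$ and all $\delta>0$. Then
\begin{equation}\label{bourgain}
\liminf_{Q\to\infty}\frac{\log F_{\lceil Q^\eta\rceil}(Q)}{\log Q}\ge1\qquad\text{for every }\eta>0 .
\end{equation}
\end{theorem}

\begin{theorem}\label{th4}
Let $s>0$ and $0<t\le s+1$.
\begin{enumerate}
\item[(i)] If $t>4s/3+\kappa$, then $R^\infty_n(s,t)\asymp v_n$.
\item[(ii)] If $t<s+\kappa$, then $R^\infty_n(s,t)/v_n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
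The arithmetic Kakeya conjecture is true if and only if
$$R_n^\infty(s,t)\asymp\Big(\frac{\log n}{n}\Big)^{\frac s{2s+3}}\qquad\text{whenever}\quad 0<\frac{4s}3<t\le s+1 .$$
\end{corollary}

Indeed, if $\kappa=0$ this is Theorem \ref{th4}(i). If $\kappa>0$, take $s<3\kappa$ and $4s/3<t<s+\kappa$ in Theorem \ref{th4}(ii).

\medskip
So deciding whether the zeros of a random boxcar are harmless is exactly as hard as the conjecture. The obstruction applies to all estimators. It also concerns the power of $n$: by an observation of Bourgain (see \cite[(1.1)]{GR}), statement \eqref{bourgain} already implies that Besicovitch sets have full upper Minkowski dimension in every $\mathbb R^d$. In the other direction, the theorem of Katz and Tao gives the sharp rate unconditionally for $4s/3+0.404\le t\le s+1$. For example, the rate $v_n$ is attained for functions of bounded variation that are H\"older of order $s\le0.44$.

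In Theorems \ref{th1} and \ref{th2}, $\alpha_1$ and $\alpha_2$ are the regular and sparse exponents of \cite{W} with $\nu=1$. The third zone is due to the loss of a single frequency. For $p=\rho=2$ the exponent is $\min(\alpha_1,\alpha_3)$, the one that \cite{JR} obtained for hyperrectangles. It exceeds the fixed-width exponent $s/(2s+4)$ for ellipsoids, so randomness of the width gains a power of $n$.

Three points are left open. When $\alpha_4$ is strictly the smallest exponent, which requires $p>2$, $\rho>4$ and $s<7/2$, Theorems \ref{th1} and \ref{th2} do not match. Theorem \ref{th4} does not cover $s+\kappa\le t\le4s/3+\kappa$. Finally, our estimators depend on the parameters of the class.

\section{Proofs of the lower and upper bounds}

A \emph{cell} is an interval $[u/N,(u+1)/N)$ of the circle. Let $g$ be a trigonometric polynomial of degree at most $2N$. Bernstein's inequality reads $\|g'\|_p\le4\pi N\|g\|_p$. On a cell $I$ we have $\sup_I|g|\le\int_I(N|g|+|g'|)$, so
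\begin{equation}\label{cells}
\sum_I\sup_I|g|^p\lesssim N\|g\|_p^p,\qquad1\le p<\infty .
\end{equation}
Bernstein's inequality also shows that $\|g\|_\infty$ is at most twice the maximum of $|g|$ over $13N$ equally spaced points. Hence, if $g$ is centered Gaussian with pointwise variance at most $V^2$,
\begin{equation}\label{gauss}
P(\|g\|_\infty>2Vu)\lesssim Ne^{-u^2/2},\qquad u>0.
\end{equation}

\subsection{Lower bounds}

Given $a$, the Kullback divergence between the laws of $X_n$ under $f$ and $g$ is $\|(f-g)\star Y\|_2^2/(2\eps^2)$. We use the two-point bound and the lemmas of Assouad and Fano \cite[Chapter 2]{T}. The last is used in this form: if $J\ge16$ laws each have divergence at most $\frac14\log J$ from a common law, every test between them has average error at least $1/2$. Our priors never depend on $a$, although the hypotheses compared within them do.

Fix a nonzero smooth function $\Phi$ supported in $[0,1]$ and let $\varphi=\Phi'$. Write $\Phi_y$ and $\varphi_y$ for the periodizations of $\Phi(N(\cdot-y))$ and $\varphi(N(\cdot-y))$. Then
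\begin{equation}\label{atom}
\varphi_y\star Y=\frac{\Phi_y-\Phi_{y+a}}{aN},\qquad\|\varphi_y\star Y\|_2\lesssim N^{-3/2}.
\end{equation}
For an integer $r>s$ we have $\|\Delta_ig\|_p\lesssim\min(\|g\|_p,2^{-ir}\|g^{(r)}\|_p)$, whence
\begin{equation}\label{besov}
\|g\|_{s,p,q}\lesssim N^s\big(\|g\|_p+N^{-r}\|g^{(r)}\|_p\big).
\end{equation}
Finally, $\Delta_j\varphi_y$ is the periodization of $\psi(N(\cdot-y))$, where $\psi$ is the Schwartz function whose Fourier transform is $\chi$ times that of $\varphi$. It is not zero, since the Fourier transform of $\varphi$ is entire. Evaluating at a maximum of $|\psi|$ and summing the tails, we get, for points $y_i$ at mutual distance at least $C/N$ with $C$ a large constant,
\begin{equation}\label{sep}
\Big\|\Delta_j\sum_ic_i\varphi_{y_i}\Big\|_\infty\gtrsim\max_i|c_i| .
\end{equation}

\subsubsection{Proof of Theorem \ref{th1}}

Below $c$ is a small constant, and membership in the balls follows from \eqref{besov}.

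\emph{Regular zone.} Take $N\asymp n^{1/(2s+3)}$ and the functions $cN^{-s}\sum_u\xi_u\varphi_{u/N}$, $\xi\in\{0,1\}^N$. Neighbouring hypotheses have bounded divergence by \eqref{atom}. Assouad's lemma gives an $L^1$ risk $\gtrsim N^{-s}\asymp n^{-\alpha_1}$.

\emph{Sparse zone.} Take $N\asymp(n/\log n)^{1/(2s+3-2/p)}$ and the functions $cN^{1/p-s}\varphi_y$, where $y$ runs over $\lfloor\sqrt N\rfloor$ equally spaced points. Their divergences from $f=0$ are $\lesssim c^2\log N$. Fano's lemma gives an $L^\rho$ risk $\gtrsim N^{1/p-s-1/\rho}\asymp(\log n/n)^{\alpha_2}$.

For $p=\infty$ and $N=2^{j_n}$ these functions also lie in $M(t,1,\infty,R)$ when $t\le s+1$. With \eqref{sep}, this proves the lower bounds in Theorems \ref{th3}(i) and \ref{th4}(i).

\emph{Third zone.} Take $N\asymp n^{1/(2s+5)}$, $A=cN^{-s-1/2}(\log N)^{-1/2}$ and
$$f_\xi(x)=A\sum_{l=1}^N\xi_l\cos2\pi lx,\qquad\xi\in\{-1,1\}^N .$$
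By Hoeffding's inequality and the grid argument behind \eqref{gauss}, three quarters of the sign vectors satisfy $\|f_\xi\|_\infty\lesssim A\sqrt{N\log N}$. These functions lie in the ball, and we give them the uniform prior. For each $l$, at least two thirds of them remain in the family when $\xi_l$ is reversed.

By Dirichlet's theorem some $1\le l\le N$ has $\dist{la}\le1/N$. For a small constant $c_1$, the probability that this happens for some $l\le c_1N$ is at most $1/2$. Otherwise \eqref{Yl} gives $|Y_l|\lesssim N^{-2}$. Reversing $\xi_l$ then has divergence $\lesssim A^2N^{-4}\eps^{-2}\lesssim1$ and moves $f_\xi$ by $\gtrsim A$ in $L^1$. The two-point bound, applied to these pairs, gives $R_n\gtrsim A\asymp n^{-\alpha_3}(\log n)^{-1/2}$. \qed

\subsubsection{Tents on a Kakeya set}

In this subsection and the next, implied constants do not depend on $k$.

Let $\mathcal K\subset\mathbb Z$ contain a progression $\{z_d+id:0\le i\le2k\}$ for each $1\le d\le Q$. We let the parameters vary so that $k/Q\to0$ and $H:=\lfloor\sqrt{N/Q}\rfloor\to\infty$. Let $\mathcal C$ be the union of the cells meeting the closed $(2k+1)/Q$-neighbourhood of $\mathcal K/Q$ modulo $1$. This set does not depend on $a$, and its measure satisfies
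\begin{equation}\label{measure}
|\mathcal C|\lesssim k\,\#\mathcal K/Q .
\end{equation}

Call $a$ \emph{good} if $\dist{ia}\ge2/Q$ for $1\le i\le2k$. This has probability $1-O(k/Q)$. For good $a$, put $d=\lceil Qa\rceil$ and
$$y_{h,i}=\frac{z_d}{Q}+\frac{hH}{N}+ia,\qquad1\le h\le H,\quad0\le i\le2k .$$
Since $H^2/N\le1/Q$ and $|a-d/Q|\le1/Q$, these points lie in $\mathcal C$. Since $a$ is good, their mutual distances are at least $H/N$. Let $y'_{h,i}$ be $y_{h,i}$ rounded down to the \emph{grid} $(k^2N)^{-1}\mathbb Z$; it lies in the same cell. For an amplitude $A>0$ define the tents
$$\tau_h=A\sum_{i=0}^{2k}u_i\,\varphi_{y'_{h,i}},\qquad u_i=1-\frac{|i-k|}{k}.$$
They satisfy, for $h\ne h'$,
\begin{equation}\label{tent}
\|\tau_h\star Y\|_2\lesssim Ak^{-1/2}N^{-3/2},\qquad\|\Delta_j\tau_h\|_\infty\gtrsim A,\qquad\|\Delta_j(\tau_h\pm\tau_{h'})\|_\infty\gtrsim A .
\end{equation}
The last two bounds follow from \eqref{sep}. For the first, suppose there were no rounding. Then \eqref{atom} and $u_0=u_{2k}=0$ would turn $\tau_h\star Y$ into
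$$\frac A{aN}\sum_{i=1}^{2k}(u_i-u_{i-1})\Phi_{y_{h,i}}.$$
The supports are disjoint and $|u_i-u_{i-1}|=1/k$, so this has norm $\lesssim Ak^{-1/2}N^{-3/2}$. Rounding changes each of the $2k+1$ blurred atoms by $\lesssim Ak^{-2}N^{-3/2}$ in $L^2$, which proves \eqref{tent}.

\begin{lemma}\label{prior}
Let $s,t>0$ and let $\gamma<\kappa$ be real. There is $c>0$ with the following property. For every $k\ge1$, every $N=2^j\ge N_0(k)$ and every
$$0<A\le c\sqrt k\,\eps N^{3/2}\sqrt{\log N},$$
there is a finite family of functions with $\|f\|_{s,\infty,\infty}\lesssim AN^s$ and $\|f\|_{t,1,\infty}\lesssim AN^{t-\gamma}$ over which
$$\inf_T\max_fE_f\|T-\Delta_jf\|_\infty\gtrsim A .$$
\end{lemma}

\begin{proof}
Choose $0<\eta<\min(1/2,(\kappa-\gamma)/3)$ and $Q=\lfloor N^{1-\eta}\rfloor$. By \eqref{kappa} and monotonicity in $k$, for large $N$ we can take $\#\mathcal K\le Q^{1-\kappa+\eta}$. Then \eqref{measure} gives $|\mathcal C|\lesssim kN^{-\kappa+2\eta}$, so $|\mathcal C|\le N^{-\gamma}$ for large $N$.

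Give each cell $I\subset\mathcal C$, independently, a uniformly distributed state $(y_I,c_I)$. Here $y_I$ is one of the $k^2$ grid points of $I$, and $c_I\in\{0,1/k,\dots,1\}$. The prior is the law of
$$f=A\sum_Ic_I\varphi_{y_I}.$$
At each point at most two terms are nonzero, and the support has measure at most $N^{-\gamma}$. The norm bounds follow from \eqref{besov}.

Fix a good $a$. Row $h$ consists of the $2k+1$ cells containing the points $y_{h,i}$. Call it \emph{off} if their states are $(y'_{h,i},0)$ for all $i$, and \emph{on} if they are $(y'_{h,i},u_i)$ for all $i$. Let $\mathcal J$ be the set of rows that are on or off. The $H$ rows are disjoint, so they belong to $\mathcal J$ independently, with a positive probability depending only on $k$. For large $N$ we therefore have $\#\mathcal J\ge\sqrt H$ with probability at least $1/2$. On this event $\log\#\mathcal J\ge(\eta/5)\log N$.

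Draw $f^0$ from the prior. If $\mathcal J$ is nonempty, choose $h$ uniformly in $\mathcal J$ and switch row $h$ between on and off. Each switch is an involution preserving $\mathcal J$, so the resulting function $f$ again has the prior law. Given $a$ and $f^0$, it is uniform over $\#\mathcal J$ functions of the form $f^0\pm\tau_h$.

By \eqref{tent}, the divergences of these functions from $f^0$ are $\lesssim c^2\log N$, and their blocks $\Delta_jf$ are at mutual uniform distance $\gtrsim A$. When $c$ is small in terms of $\eta$, Fano's lemma gives a conditional risk $\gtrsim A$ on the event $\#\mathcal J\ge\sqrt H$. Averaging over $f^0$ and $a$ completes the proof.
\end{proof}

\subsubsection{Failure of the usual rate}

Let $t<s+\kappa$, choose $t-s<\gamma<\kappa$, and fix $k$.

\emph{Theorem \ref{th3}(ii).} Apply Lemma \ref{prior} with $N=2^{j_n}$ and the largest admissible amplitude, $A\asymp\sqrt k\,N^{-s}$. Since $AN^{t-\gamma}\to0$, the family lies in $M(t,1,\infty,R)$ for large $n$. Hence $\liminf R_n^\Delta/v_n\gtrsim\sqrt k$, and $k$ is arbitrary.

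\emph{Theorem \ref{th4}(ii).} Take a dyadic $N\asymp(n/(k\log n))^{1/(2s+3)}$ and $A=c'N^{-s}$. For a small $c'$ independent of $k$ and for large $n$, this amplitude is admissible and the family lies in both balls. As $\Delta_j$ is bounded on $L^\infty$ uniformly in $j$, we get $R_n^\infty\gtrsim A$. Hence $\liminf R^\infty_n/v_n\gtrsim k^{s/(2s+3)}$, and again $k$ is arbitrary.

\emph{Last assertion of Theorem \ref{th3}.} Suppose that \eqref{bourgain} fails. Then there are $\eta_0,\gamma_0>0$ such that $F_{\lceil Q^{\eta_0}\rceil}(Q)\le Q^{1-\gamma_0}$ for infinitely many $Q$. Fix $0<\eta<\min(\eta_0,\gamma_0/10,1/2)$. For these $Q$ take
$$k=\lfloor Q^\eta\rfloor,\qquad\#\mathcal K\le Q^{1-\gamma_0},\qquad A=\sqrt k\,\eps N^{3/2},$$
where $n$ is chosen so that $N=2^{j_n}\asymp Q^{1+\eta}$.

Use the prior $f=\sum_yc_y\varphi_y$, where $y$ runs over all grid points of $\mathcal C$ and the $c_y$ are independent and uniform on $[-2kA,2kA]$. By \eqref{besov}, \eqref{measure} and $A\lesssim\sqrt kN^{-s}$,
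$$\|f\|_{t,1,\infty}\lesssim k^3AN^t|\mathcal C|\lesssim k^5N^{t-s}Q^{-\gamma_0}.$$
This tends to $0$ for $t=s+\gamma_0/4$.

For good $a$, adding $\tau_1$ translates the coefficient vector by a vector of $\ell_1$ norm $kA$. The cube carrying the prior and its translate thus share at least $3/4$ of their volume. By \eqref{tent}, $f$ and $f+\tau_1$ have bounded divergence, and their blocks are at distance $\gtrsim A$. Integrating the two-point bound over the common part gives
$$R_n^\Delta(s,t)\gtrsim A\asymp v_n\sqrt{k/\log n}.$$
Since $k$ is at least a fixed positive power of $n$, this contradicts the hypothesis. \qed

\subsection{Upper bounds}

\subsubsection{Noise and low levels}

\begin{lemma}\label{noise}
(a) If $\|f\|_1\lesssim1$ and $N\le n$, then $E\|\hat f_j^F-\Delta_jf\|_\infty\lesssim\eps N^2(\log n)^{3/2}$.

(b) For $|i|<L$ we have $\mathrm{Var}(\zeta_i(x)\mid a)\lesssim V_L^2$. Moreover $V_L^2\lesssim\eps^2N^3L^2$ and $EV_L^2\lesssim\eps^2N^3L$.
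\end{lemma}

\begin{proof}
(a) Each frequency is omitted with probability $\lesssim1/n$, so the expected uniform norm of the bias is $\lesssim N/n$. Given $a$, the noise has pointwise standard deviation
$$\lesssim\eps N\sum_{l=1}^{2N}\dist{la}^{-1}\mathbf 1\{\dist{la}\ge1/n\}$$
by \eqref{Yl}. The expectation of this quantity is $\lesssim\eps N^2\log n$. Now apply \eqref{gauss}.

(b) The variance equals $a^2\eps^2\sum_l(2\pi l)^2\chi(l/N)^2\,|\sum_{h=1}^{|i|}e_l(ha)|^2$, and the geometric sum is bounded by $\min(L,\dist{la}^{-1})$. Also $\int_0^1\min(L,\dist u^{-1})^2du\lesssim L$.
\end{proof}

\subsubsection{Medians along an orbit}

A polynomial of degree $2N$ can have $\|g\|_\infty\asymp N\|g\|_1$. A median along a short random progression lowers the factor $N$ to nearly $N^\kappa$.

\begin{proposition}\label{median}
For every $\eta>0$ there is an odd integer $m$ such that, for all $N\ge2$ and all trigonometric polynomials $g$ of degree at most $2N$,
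$$E\sup_x\ \med_{0\le i<m}|g(x+ia)|\lesssim N^{\kappa+\eta}\|g\|_1 .$$
\end{proposition}

The rounding and covering steps below follow \cite[Proposition 2.1]{GR}. Passing from dense subsets of a progression to full progressions is a device familiar from the Kakeya problem \cite{B}.

\begin{proof}
Choose $k$ such that $F_k(N)\gtrsim N^{1-\kappa-\eta/2}$. By Szemer\'edi's theorem \cite{S} there is an odd $m$ such that every subset of $\{0,\dots,m-1\}$ with more than $m/2$ elements contains a $k$-term progression. Constants may now depend on $k$ and $m$.

Let $\mathcal S\subset\mathbb Z/N\mathbb Z$, and let $\mathcal U$ be the union of the corresponding cells. Let $\mathcal D$ be the set of $d\in\{0,\dots,N-1\}$ such that $x+iy\in\mathcal U$ for all $0\le i<k$, for some $x\in[0,1)$ and some $y\in[d/N,(d+1)/N)$. We claim that
\begin{equation}\label{directions}
\#\mathcal D/N\lesssim N^{\kappa+\eta-1}\,\#\mathcal S .
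\end{equation}
We may assume that $\mathcal D$ is nonempty. For such $x$ and $y$, the integer $\lfloor N(x+iy)\rfloor-\lfloor Nx\rfloor-id$ lies between $0$ and $i$. So the set
$$\mathcal K_0=\{z\in\mathbb Z\cap[0,kN):\ (z+r)\bmod N\in\mathcal S\text{ for some integer }0\le r<k\}$$
contains a $k$-term progression of each difference $d\in\mathcal D$. It has at most $k^2\#\mathcal S$ elements.

If $z$ is a uniform integer in $(-N,N]$, then $\mathcal D+z$ contains a given point of $\{1,\dots,N\}$ with probability $\#\mathcal D/(2N)$. By a union bound, there is a set $\mathcal Z$ of at most $\lceil4N\log N/\#\mathcal D\rceil$ integers with $\mathcal D+\mathcal Z\supset\{1,\dots,N\}$. The set $\bigcup_{z\in\mathcal Z}\bigcup_{0\le i<k}(\mathcal K_0+iz)$ contains a $k$-term progression of each difference in $\mathcal D+\mathcal Z$. Therefore
$$F_k(N)\lesssim\#\mathcal S\cdot N\log N/\#\mathcal D,$$
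which gives \eqref{directions}.

For $\lambda>0$, let $\mathcal S_\lambda$ index the cells on which $\sup|g|>\lambda$, and let $\mathcal D_\lambda$ be the associated set of differences. Suppose that the median exceeds $\lambda$ at some $x$. Then $x+ia$ lies in one of these cells for more than $m/2$ indices $i$. These indices contain a $k$-term progression, of some difference $1\le r<m$. So $ra$ modulo $1$ lies in a cell indexed by $\mathcal D_\lambda$. By \eqref{directions} and a union bound over $r$,
$$P\Big(\sup_x\ \med_{0\le i<m}|g(x+ia)|>\lambda\Big)\lesssim N^{\kappa+\eta-1}\,\#\mathcal S_\lambda .$$
It remains to integrate in $\lambda$, since $\int_0^\infty\#\mathcal S_\lambda\,d\lambda=\sum_I\sup_I|g|\lesssim N\|g\|_1$ by \eqref{cells}.
\end{proof}

\subsubsection{Proof of the sharp rates}

By \eqref{orbit},
$$|\hat f_j^M(x)-\Delta_jf(x)|\le\med_{0\le i<m}|\Delta_jf(x+ia)|+\max_{0\le i<m}\|\zeta_i\|_\infty .$$
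For $f\in M(t,1,\infty,R)$ and $N\ge2$, Proposition \ref{median}, Lemma \ref{noise}(b) and \eqref{gauss} give
\begin{equation}\label{level}
E\|\hat f_j^M-\Delta_jf\|_\infty\lesssim N^{\kappa+\eta-t}+\eps N^{3/2}\sqrt{\log N}.
\end{equation}
Taking $j=j_n$ and $\eta<t-s-\kappa$ proves Theorem \ref{th3}(i).

Now let $t>4s/3+\kappa$. Choose $\eta>0$ and $0<u<3/4$ with $u(t-\kappa-\eta)\ge s$, and set
$$\hat f=\int_0^1dX_n+\sum_{0\le j\le uj_n}\hat f_j^F+\sum_{uj_n<j\le j_n}\hat f_j^M .$$
Write $N_*=2^{j_n}$. We use Lemma \ref{noise}(a) for the first sum, \eqref{level} for the second, and the H\"older constraint for the levels $j>j_n$. This yields
$$E\|\hat f-f\|_\infty\lesssim\eps N_*^{2u}(\log n)^{3/2}+N_*^{-u(t-\kappa-\eta)}+\eps N_*^{3/2}\sqrt{\log n}+N_*^{-s}\lesssim v_n ,$$
which proves Theorem \ref{th4}(i). \qed

\subsubsection{Robust means over long windows}

Let $N\ge2$ be dyadic, and let $G$ be a deterministic real trigonometric polynomial of degree at most $2N$ such that
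\begin{equation}\label{G}
\|G\|_p\le6,\qquad\int_0^1\tanh G=0 .
\end{equation}
For $1\le L\le N$ let $B_L(x)$ be the solution of $\sum_{|i|<L}\omega_i\tanh(G(x+ia)-B_L(x))=0$. Put
$$\pi_L(\lambda)=\begin{cases}L^{-1}\lambda^{-2},&\lambda\le1,\\ L^{-1}\lambda^{-p},&\lambda>1,\end{cases}\qquad
\beta_L=\begin{cases}(N/L^2)^{1/p},&L\le\sqrt N,\\ \sqrt N/L,&L>\sqrt N,\end{cases}$$
with $\lambda^{-\infty}=0$ for $\lambda>1$. Note that $\beta_L\ge L^{-1/2}$, that $\pi_L(L^{-1/2})=1$, and that $\lambda\pi_L(\lambda)$ is nonincreasing.

\begin{proposition}\label{huber}
For $0<r\le\infty$,
$$E\|B_L\|_r\lesssim(\log N)^2\max_{L^{-1/2}\le\lambda\le\beta_L}\lambda\,\pi_L(\lambda)^{1/r}.$$
\end{proposition}

\begin{proof}
\emph{Step 1: linear averages.} Let $\Pi g(x)=\sum_i\omega_ig(x+ia)$. This operator multiplies $g_l$ by $\Gamma(la)$, where $\Gamma=\sum_i\omega_ie_i\ge0$ is a normalized Fej\'er kernel. For nonzero $l$ and $l'$ we have $\int_0^1\Gamma(lu)\,du=1/L$ and
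$$\int_0^1\Gamma(lu)\Gamma(l'u)\,du=\sum_{il+i'l'=0}\omega_i\omega_{i'}\le\frac1{L^2}+\frac{2\gcd(l,l')}{L\max(|l|,|l'|)}.$$
So, if $g$ has mean zero,
\begin{equation}\label{lin1}
E\|\Pi g\|_2^2\lesssim L^{-1}\|g\|_2^2,\qquad E\|\Pi g\|_\infty\lesssim L^{-1}\sum_l|g_l| .
\end{equation}
An integer $1\le l\le N$ has at most $2\sqrt N$ divisors, so $\sum_{l'=1}^N\gcd(l,l')/l'\lesssim\sqrt N\log N$. Suppose that $g$ also has degree at most $N$. Expanding $(\sum_l|g_l|\Gamma(la))^2$ and using $2|g_lg_{l'}|\le|g_l|^2+|g_{l'}|^2$, we obtain
\begin{equation}\label{lin2}
E\|\Pi g\|_\infty^2\lesssim\Big(\frac N{L^2}+\frac{\sqrt N\log N}{L}\Big)\|g\|_2^2 .
\end{equation}

\emph{Step 2: the bounded part.} Let $h=\tanh G$, which has mean zero. Let $\Psi$ be a primitive of $(\tanh')^2$; it is bounded. Integration by parts and Bernstein's inequality give
$$\|h'\|_2^2=-\int_0^1\Psi(G)\,G''\lesssim\|G''\|_1\lesssim N^2 .$$
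Splitting at $|l|=N$ and using the Cauchy--Schwarz inequality, we get $\sum_l|h_l|\lesssim\sqrt N$. By \eqref{lin1},
\begin{equation}\label{bounded}
E\|\Pi h\|_2^2\lesssim1/L,\qquad E\|\Pi h\|_\infty\lesssim\sqrt N/L .
\end{equation}

\emph{Step 3: large values.} Let $D_\lambda=\{x:\Pi\mathbf 1_{\{|G|>\lambda\}}(x)>1/4\}$. For $\lambda\ge\lambda_0$, a large constant, we claim that
\begin{equation}\label{large}
E|D_\lambda|\lesssim\frac{\lambda^{-p}}L,\qquad P(D_\lambda\ne\emptyset)\lesssim\lambda^{-p}\Big(\frac N{L^2}+\frac{\sqrt N\log N}L\Big).
\end{equation}
For $p=\infty$ the set is empty. Otherwise, by \eqref{cells}, the union $\mathcal U$ of the cells meeting $\{|G|>\lambda\}$ has measure $\lesssim\lambda^{-p}$. The Fej\'er kernel of order $N/2$ and integral $1$ is $\gtrsim N$ on $[-1/N,1/N]$. A constant multiple of its convolution with $\mathbf 1_{\mathcal U}$ is therefore a polynomial $\Theta\ge\mathbf 1_{\mathcal U}$, of degree at most $N$, with $\int\Theta+\int\Theta^2\lesssim\lambda^{-p}$. For $\lambda_0$ large we have $\int\Theta\le1/8$, so $\Pi(\Theta-\int\Theta)>1/8$ on $D_\lambda$. Then \eqref{large} follows from \eqref{lin1}, \eqref{lin2} and Markov's inequality.

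\emph{Step 4: level sets of $B_L$.} If $x\notin D_\lambda$, then $|B_L(x)|\le\lambda+1$, because $\frac34\tanh1>\frac14$. If $x\notin D_{\lambda_0}$, the derivative of $B\mapsto\sum_i\omega_i\tanh(G(x+ia)-B)$ is at most $-\frac34\tanh'(2\lambda_0+1)$ for $|B|\le\lambda_0+1$. Hence $|B_L(x)|\lesssim|\Pi h(x)|$ for such $x$.

Let $\Omega_\lambda=\{|B_L|>C\lambda\}$ with $C$ a large constant. We have shown that
$$\Omega_\lambda\subset D_{\lambda_0}\cup\{|\Pi h|>\lambda\}\quad(\lambda\le1),\qquad\Omega_\lambda\subset D_{\lambda_0\lambda}\quad(\lambda>1).$$
From \eqref{bounded} and \eqref{large} we deduce
\begin{equation}\label{omega}
E|\Omega_\lambda|\lesssim\pi_L(\lambda)\quad(\lambda>0),\qquad P(\Omega_\lambda\ne\emptyset)\lesssim(\log N)\,\beta_L/\lambda\quad(\lambda>\beta_L).
\end{equation}
To check the second bound, suppose first that $L\le\sqrt N$. Then $\lambda>1$, and \eqref{large} gives $(\log N)(\beta_L/\lambda)^p$. If $L>\sqrt N$, the bracket in \eqref{large} is $\lesssim\beta_L\log N$, and $P(\|\Pi h\|_\infty>\lambda)\lesssim\beta_L/\lambda$.

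\emph{Step 5: conclusion.} Let $r\ge1$. Since $|B_L|\le\|G\|_\infty\lesssim N$,
$$\|B_L\|_r\lesssim L^{-1/2}+\sum_\lambda\lambda\|\mathbf 1_{\Omega_\lambda}\|_r ,$$
where $\lambda$ runs over $O(\log N)$ values $2^iL^{-1/2}$, $i\ge0$. For $\lambda\le\beta_L$, Jensen's inequality bounds the expected term by a constant times $\lambda\pi_L(\lambda)^{1/r}$. For $\lambda>\beta_L$, H\"older's inequality and \eqref{omega} bound it by
$$\lambda(E|\Omega_\lambda|)^{1/r}P(\Omega_\lambda\ne\emptyset)^{1-1/r}\lesssim(\log N)(\lambda\pi_L(\lambda))^{1/r}\beta_L^{1-1/r}\le(\log N)\,\beta_L\pi_L(\beta_L)^{1/r}.$$
This proves the result for $r\ge1$. For $r\le1$ the maximum in the statement equals $L^{-1/2}$, and $\|B_L\|_r\le\|B_L\|_1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th2}}

Let $\theta=2\min(\alpha_1,\dots,\alpha_4)\in(0,1)$, $N_-=n^{1/(2s+5)}$ and $N_+=n^{1/(s-1/p)}$. We show that
$$\hat f=\int_0^1dX_n+\sum_{2^j\le N_-}\hat f^F_j+\sum_{N_-<2^j\le N_+}\hat f_j^H$$
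has risk $\lesssim(\log n)^4\eps^\theta$. By Lemma \ref{noise}(a), the first sum contributes $\lesssim n^{-\alpha_3}(\log n)^{3/2}$. The levels above $N_+$ contribute $\lesssim1/n$, since $\|\Delta_jf\|_\infty\lesssim2^{-j(s-1/p)}$. There remain $O(\log n)$ levels. Fix one of them.

\emph{Pointwise error.} We have $\|\Delta_jf\|_p\le b$. Let $c$ solve $\int\tanh(b^{-1}\Delta_jf-c)=0$. The set $\{|\Delta_jf|>4b\}$ has measure at most $1/4$, so $|c|\le5$. Thus $G=b^{-1}\Delta_jf-c$ satisfies \eqref{G}.

Without noise, \eqref{orbit} would give $T_L=b(G-B_L)$. By monotonicity of $\tanh$, changing each $S_i$ by at most $\delta$ changes $T_L$ by at most $\delta$. Hence
$$|T_L-bG|\le b|B_L|+w_L+O_L,\qquad O_L=\Big(\max_{|i|<L}\|\zeta_i\|_\infty-w_L\Big)_+ .$$
As $N$ is at most a power of $n$, Lemma \ref{noise}(b) and \eqref{gauss} give $EO_L\lesssim1/n$ when $C_*$ is large.

Fix $x$ and put $d_L=(|U_L-bG|-w_L)_+$. The interval defining $U_L$ has length $2w_{2L}$ and lies at distance $d_{2L}$ from $bG$. Projection onto it is a contraction, so
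$$|U_L-bG|\le d_{2L}+\min(|T_L-bG|,\,2w_{2L}).$$
Therefore $d_L\le d_{2L}+\min(b|B_L|,2w_{2L})+O_L$. Since $w_1=0$ and $d_N\le b|B_N|+O_N$,
\begin{equation}\label{chain}
|U_1-bG|\le b|B_N|+\sum_{L<N}\min(b|B_L|,2w_{2L})+\sum_{L\le N}O_L ,
\end{equation}
the sums being over dyadic $L$. Also $\|\hat f_j^H-\Delta_jf\|_\rho\le2\|U_1-bG\|_\rho$, because $\Delta_jf=bG-\int bG$.

\emph{Expected norms.} Since $\beta_N=N^{-1/2}$, Proposition \ref{huber} gives
$$bE\|B_N\|_\rho\lesssim(\log n)^2N_-^{-s-1/2}=(\log n)^2n^{-\alpha_3}.$$
For $L<N$ we use $\min(u,w)\le u^{1-\theta}w^\theta$ and H\"older's inequality. With $r=(1-\theta)\rho$,
\begin{align*}
E\|\min(b|B_L|,2w_{2L})\|_\rho&\lesssim(Ew_{2L})^\theta\,(bE\|B_L\|_r)^{1-\theta}\\
&\lesssim(\log n)^2\eps^\theta\max_{L^{-1/2}\le\lambda\le\beta_L}(N^3L)^{\theta/2}(N^{-s}\lambda)^{1-\theta}\pi_L(\lambda)^{1/\rho},
\end{align*}
by Lemma \ref{noise}(b) and Proposition \ref{huber}.

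Write $L=N^\mu$, $\lambda=N^y$ and $\pi_L(\lambda)=N^{-z}$. The expression to be maximized is $N^{-\Lambda}$, where
$$\Lambda=\Big(s-y+\frac z\rho\Big)-\theta\Big(s-y+\frac{3+\mu}2\Big).$$
The admissible pairs $(\mu,y)$ lie in two triangles. On the part $y\le0$ we have $z=\mu+2y$, and the vertices are $(0,0)$, $(1,-1/2)$, $(1/2,0)$. On the part $y>0$, which is empty if $p=\infty$, we have $z=\mu+py$, and the vertices are $(0,0)$, $(0,1/p)$, $(1/2,0)$. The function $\Lambda$ is affine on each triangle. At the points
$$(\mu,y,z)=(0,0,0),\quad(0,\tfrac1p,1),\quad(1,-\tfrac12,0),\quad(\tfrac12,0,\tfrac12),$$
the inequality $\Lambda\ge0$ reads $\theta\le2\alpha_1$, $\theta\le2\alpha_2$, $\theta\le2\alpha_3$ and $\theta\le2\alpha_4$ respectively. So $\Lambda\ge0$ everywhere. Summing \eqref{chain} over the windows and the levels gives $R_n\lesssim(\log n)^4\eps^\theta$.

\emph{Removal of $\alpha_4$.} For $\rho=4$,
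$$\alpha_4=\frac{3s+(s+1/2)}{3(2s+3)+(2s+5)}\ge\min(\alpha_1,\alpha_3),$$
and $\alpha_4$ increases when $\rho$ decreases. For $p=2$,
$$\alpha_4=\frac{(s-1/2+1/\rho)+(s+1/2)}{(2s+2)+(2s+5)}\ge\min(\alpha_2,\alpha_3),$$
and $\alpha_2$ decreases when $p$ decreases. For $s\ge7/2$ we have $\alpha_4\ge s/(2s+7/2)\ge\alpha_3$. \qed

\end{document}
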